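\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem*{lemmaA}{Lemma A}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}

\begin{document}

\title{Slope Consistency for Binary Choice Models with Many Covariates:\\ A Polynomial-Time Estimator and a Low-Degree Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Logistic regression is easy to compute with many covariates, but in a binary choice model (BCM) with median-zero errors it can reverse the sign of the slope, even under normal covariates and index dependence. This paper asks how large a sample a tractable estimator needs. The $m$ covariates have an unknown law. After standardization, it either satisfies a Poincar\'e inequality and has bounded two-dimensional marginal densities, or has independent bounded coordinates, each with a small weight in the index. Heteroskedasticity is unrestricted, provided that choice probabilities do not accumulate at one half. We construct a polynomial-time estimator that is slope consistent if $n/m^{K-1/2}\to\infty$, where $K\ge2$ is the least order at which the Gauss quadrature nodes of the limit law of the index straddle zero. For a typical slope this law is $N(a,1)$, and the exponent jumps through $3/2,5/2,7/2,\ldots$ as $|a|$ passes the largest zeros of the Hermite polynomials. We also give a matching lower bound for every such covariate law, every $a\ne0$ and a normally distributed slope. In a heteroskedastic logit model, all estimators that are polynomials of polylogarithmic degree in the outcomes fail below the same threshold, up to logarithmic factors. Maximum score, in contrast, needs only $n/m\to\infty$.
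\end{abstract}

\section{Introduction}

With many covariates, binary outcomes are usually analyzed by logistic regression, because it can be computed and the maximum score estimator of Manski (1975, 1985) generally cannot. Chang, Park, and Yan (2025) offer a justification for this practice. Building on Ruud (1983) and Li and Duan (1989), they argue that the quasi-maximum likelihood estimator (QMLE) converges to a positive multiple of the slope in Manski's binary choice model (BCM). They require that the error depend on the covariates $X$ only through the index $V$ (\emph{index dependence}), and that $\E(X|V)$ be affine (\emph{linearity in expectation}).\footnote{Liu, Liu, Sasaki, and Wan (2026) obtain a related result for concave surrogate scores, with primitive conditions given for centered covariates and no intercept.}

The question behind this literature is when the slope in Manski's model can be recovered by \emph{any} tractable method. The QMLE does not settle it. Its limit is indeed a multiple of the slope under the two conditions, but we show that the multiple may be zero or negative once the index has a nonzero mean. This failure turns out to be the first of an infinite sequence of obstructions, which we locate exactly.

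We observe $n$ copies of $(Y,X)$ with $X\in\R^m$ and $m\to\infty$. We impose neither index dependence nor linearity in expectation. The errors have conditional median zero, and the choice probabilities do not accumulate at $1/2$. The law of $X$ is unknown. After standardization, it either satisfies a Poincar\'e inequality and a density bound, or has independent bounded coordinates with small weights in the index. The second case allows dummy variables.

Our first result is a single polynomial-time estimator that is slope consistent whenever $n/m^{K-1/2}\to\infty$. The integer $K\ge2$ depends only on the limit law of the index, and the estimator does not need to know it. For most slopes the standardized index is asymptotically $N(a,1)$. Then $K$ is the least $k\ge2$ such that $|a|$ does not exceed the largest zero $z_k$ of the Hermite polynomial $\He_k$:
\begin{center}
\begin{tabular}{lcccc}
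\toprule
$|a|$ at most & $1$ & $\sqrt3$ & $2.334\ldots$ & $2.856\ldots$\\
$\Phi(-|a|)$ at this boundary & $15.9\%$ & $4.2\%$ & $0.98\%$ & $0.21\%$\\
Sample size threshold & $m^{3/2}$ & $m^{5/2}$ & $m^{7/2}$ & $m^{9/2}$\\
\bottomrule
\end{tabular}
\end{center}
Here $\Phi(-|a|)$ is the share of the population on the smaller side of the choice boundary.

Our second result shows that each entry is sharp for low-degree estimators, and that this is so for \emph{every} covariate law in our class. Fix $a\neq0$ and draw the slope from an isotropic normal distribution. There is a smooth heteroskedastic logit model, satisfying index dependence, in which no low-degree polynomial in the outcomes improves asymptotically on the zero estimator below the threshold, up to logarithmic factors. Low-degree polynomials are a standard proxy for polynomial-time computation. The bound is a theorem about them, and it is evidence rather than proof about all polynomial-time methods.

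The closest earlier results assume standard normal covariates. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis (2022) study Manski's model under the name of Massart noise. If choice probabilities are bounded away from $1/2$ and $\gamma=\Phi(-|a|)$, they show that $m^{O(\log(1/\gamma))}$ observations suffice, and they give a statistical query lower bound of the same form. The constants in the two exponents are not matched. With no restriction on the choice probabilities, their exponent diverges with the desired accuracy. Damian, Pillaud-Vivien, Lee, and Bruna (2024) assume index dependence and find the threshold $m^{k/2}$, where $k\ge2$ is the order of the first nonvanishing Hermite coefficient of the link. We find the largest $k$ that the median restriction permits, and show that the resulting threshold persists without normality, index dependence or knowledge of the covariate law.\footnote{For log-concave covariates, Diakonikolas et al.\ (2021) give polynomial-time methods under a polynomial margin condition when the boundary passes through the mean.}

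Section 2 sets out the model and the difficulty with the QMLE. Section 3 constructs the estimator, Section 4 gives the lower bound, and Section 5 concludes. All proofs are collected in the Appendix.

\section{Preliminaries}

Let the observations be independent copies of $(Y,X)$, where
\begin{equation}\label{bcm}
Y=\sgn(V-U),\qquad V=\alpha_0+X'\beta_0,
\end{equation}
and $\sgn(0)=1$. The model may change with $m$, and limits are taken as $m,n\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes constants that do not depend on $m$ or $n$. Let $h(X)=\E(Y|X)$.

\begin{assumption}\label{a-med}
$\med(U|X)=0$ almost surely.
\end{assumption}

\begin{assumption}\label{a-margin}
$\pi(\eta):=\limsup_{m}\PP\{|h(X)|\le\eta\}\to0$ as $\eta\downarrow0$.
\end{assumption}

\noindent
Assumption \ref{a-med} is used only through its implication $\sgn(V)h(X)\ge0$. Assumption \ref{a-margin} is the uniform version of the identifying requirement $\PP\{h(X)=0\}=0$. It imposes no rate and no smoothness.

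\begin{assumption}\label{a-design}
$X=\mu+AW$ with $A$ invertible, $\E W=0$ and $\E WW'=I$. For a fixed constant $C_0$, one of the following holds.

\emph{(a)} $\var f(W)\le C_0\,\E\|\nabla f(W)\|^2$ for all smooth $f$, and every two-dimensional orthogonal projection of $W$ has a density bounded by $C_0$.

\emph{(b)} The coordinates of $W$ are independent and bounded by $C_0$ in absolute value.
\end{assumption}

\begin{assumption}\label{a-index}
$\var V\to1$ and $V\to_dV_\infty$ with $0<\PP\{V_\infty>0\}<1$. Under Assumption \ref{a-design}(b), also $\max_j|(A'\beta_0)_j|\to0$.
\end{assumption}

\noindent
The mean $\mu$, the variance $\Sigma=AA'$ and the law of $W$ are all unknown. The inequality in (a) is the Poincar\'e inequality. Part (a) holds if $W$ is normal, is uniformly strongly log-concave, or has independent log-concave coordinates. The condition $\var V\to1$ fixes the scale. We call $\hat\beta$ \emph{slope consistent} if $(\hat\beta-\beta_0)'\Sigma(\hat\beta-\beta_0)\to_p0$.

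To see why the QMLE is not enough, fix $m$ for the moment. For a working distribution function $F$, its limit $(\alpha_*,\beta_*)$ maximizes
\[
Q(\alpha,\beta)=\E\big[1\{Y=1\}\log F(\alpha+X'\beta)+1\{Y=-1\}\log\big(1-F(\alpha+X'\beta)\big)\big].
\]

\begin{lemma}\label{l-qmle}
Suppose that $\log F$ and $\log(1-F)$ are differentiable and strictly concave, that $\E\|X\|<\infty$, and that $Q$ is finite with a unique maximizer. If $\beta_0\neq0$ and index dependence and linearity in expectation hold, then $\beta_*=c_*\beta_0$, where $c_*$ is positive, zero or negative according as $\cov(V,Y)$ is.
\end{lemma}

\noindent
Proportionality is due to Ruud (1983) and Li and Duan (1989), and the sign rule is a population version of Owen and Roediger (2014).

The median restriction does not make this covariance positive. Given $g:\R\to(-1,1)$ with $vg(v)>0$ for $v\ne0$, let
\begin{equation}\label{hetlogit}
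U=\sigma(V)e,\qquad \sigma(v)=\frac{v}{2\,\mathrm{artanh}\,g(v)},
\end{equation}
where $e$ is standard logistic and independent of $X$. Then Assumption \ref{a-med} and index dependence hold, and $h(X)=g(V)$.\footnote{If $V$ has an atom at zero, we take $g(0)\ge0$ and let $U$ given $V=0$ equal $0$ with probability $g(0)$ and $e$ otherwise.} Take $X$ normal with $V\sim N(1,1)$, and let $g$ equal $-0.1$, $0.9$ and $0.1$ on $(-\infty,0)$, $[0,1)$ and $[1,\infty)$, respectively. With $\varphi$ the standard normal density,
\[
\cov(V,Y)=\varphi(1)-0.8\,\varphi(0)<0 .
\]
The logit criterion has a maximizer, since $-Q(\alpha,\beta)\ge0.05\,\E|\alpha+X'\beta|$. Logistic regression therefore reverses the slope. This is a counterexample to the claim $c_*>0$ in Lemma 3.2 and Theorem 3.3 of Chang, Park, and Yan (2025), whose Step 2 takes $\E(V|Y=1)>\E(V|Y=-1)$ for granted. Their conclusion holds whenever that inequality does, for instance when $U$ is independent of $X$.

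\section{Slope Consistency}

Define
\begin{equation}\label{K}
K=\min\big\{k\ge2:\ \E V_\infty q(V_\infty)^2=0\text{ for some polynomial }q\ne0\text{ of degree less than }k\big\}.
\end{equation}
Under our assumptions $V_\infty$ has a density and exponential tails, and takes both signs. Polynomials therefore approximate the indicators of both half-lines, so $\E V_\infty q(V_\infty)^2$ takes both signs and $K<\infty$.

By Gauss quadrature, as $q$ ranges over the nonzero polynomials of degree less than $k$, the ratio $\E V_\infty q(V_\infty)^2/\E q(V_\infty)^2$ ranges over the closed interval between the extreme zeros of the $k$-th orthogonal polynomial of $V_\infty$. Thus $K$ is the least $k\geq2$ for which this interval contains zero. In particular,
\begin{equation}\label{K-normal}
K=\min\{k\ge2:\ z_k\ge|a|\}\qquad\text{if }V_\infty\sim N(a,1),
\end{equation}
where $\He_k$ is the monic orthogonal polynomial of $N(0,1)$, so that $z_1=0$, $z_2=1$ and $z_3=\sqrt3$.

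The polynomial $vq(v)^2$ in \eqref{K} has mean zero and the sign of $v$. It is therefore correlated with $Y$, whatever the heteroskedasticity, so moments of order at most $2K-1$ carry information about the slope. To use them, we split the sample into three equal parts, one for each of the following stages.\footnote{Sign-matching polynomials, singular vectors of flattened moment tensors, and iterative improvement by conditioning on the current estimate are used for normal covariates by Diakonikolas et al.\ (2022). See also Diakonikolas, Iakovidis, Kane, and Zarifis (2025). Combining independent copies with roots of unity, as in \eqref{Xi}, is Good's (1975) device for cumulants. The induction on the Poincar\'e inequality in Lemma \ref{l-var} follows Liu and Li (2022), who use different random tensors for clustering.}

\paragraph{Stage 1: Standardization.} Compute the sample mean $\hat\mu$ and variance $\hat\Sigma$, and replace $X$ by $\tilde X=\hat\Sigma^{-1/2}(X-\hat\mu)$ in the other two parts.

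\paragraph{Stage 2: Search.} Let $\psi_1,\psi_2,\ldots$ enumerate the functions $t\mapsto\cos(xt)$ and $t\mapsto\sin(xt)$ with $x$ rational. Let $w$ be zero or a unit vector, let $y=\pm1$, and let $l,j\ge1$. From a group of $j+1$ observations, numbered $0,\ldots,j$, form
\begin{equation}\label{Xi}
\Xi=1\{Y_0=y\}\,\psi_l(w'\tilde X_0)\,\mathrm{Re}\big(\zeta^{\otimes j}\big),\qquad \zeta=\sum_{i=0}^j\omega^i\tilde X_i,
\end{equation}
where $\omega$ is a primitive $(j+1)$-th root of unity. We regard $\Xi$ as an $m\times m^{j-1}$ matrix and write $M=M(w,y,l,j)$ for its mean.

Given $N$ disjoint groups and an integer $L\ge1$, the following \emph{halving procedure} returns an orthogonal projection $P$ of rank at most $L$. Start from $P_0=I$ and put $d_r=\lceil m2^{-r}\rceil$. While $d_r>L$, compute two averages $\hat M_1,\hat M_2$ of $\Xi$, each over $N_r=\lfloor2^{-r/4}N/16\rfloor$ new groups. Let $P_{r+1}$ project on the leading $d_{r+1}$ left singular vectors of $P_r\hat M_1\hat M_2'P_r$, viewed as an operator on the range of $P_r$. The last projection is $P$. Note that $2\sum_rN_r\le N$.

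For each integer $L\le(\log n)^{1/4}$, divide the second part of the sample into $L$ equal blocks, and run $L$ rounds starting from the list $\{0\}$. Each round uses a new block to compute $P$ for every $w$ in the current list, every $y$, and all $l,j\le L$ with $m^j\le n^2$. In each case, take an orthonormal basis of the span of $w$ and the range of $P$. Its nonzero combinations with coefficients in $\{-L,\ldots,L\}$, scaled to unit length, go into the next list. Let $\mathcal W$ be the set of all unit vectors produced, over all rounds and all $L$.

\paragraph{Stage 3: Selection.} Maximize $\sum_iY_i\sgn(c+w'\tilde X_i)$ over $c\in\R$ and $w\in\mathcal W$. Define $(\hat\alpha,\hat\beta)$ by $\hat\alpha+X'\hat\beta=\hat c+\hat w'\tilde X$.

\medskip
Each round multiplies the length of the list by at most $2L^2(2L+1)^{L+1}$, so $|\mathcal W|=n^{o(1)}$. Each $\Xi$ has at most $n^2$ entries. For $m\le n$ the estimator thus takes $n^{3+o(1)}$ arithmetic operations, counting a singular value decomposition as $O(m^3)$.

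The next three lemmas are conditional on Stage 1. We take $\tilde X=b+BW$ with nonrandom $b$ and $B$ such that
\begin{equation}\label{white}
\|b\|\to0,\qquad\|B'B-I\|\to0 .
\end{equation}
After multiplying $V$ by a factor tending to one, we may write $V=\alpha+u'\tilde X$ with $\|u\|=1$.

\begin{lemma}\label{l-var}
Let Assumption \ref{a-design} hold and fix $j$. Then $\E\langle\Xi,\Gamma\rangle^2\le C\|\Gamma\|_F^2$ for every real $m\times m^{j-1}$ matrix $\Gamma$, uniformly in $(w,y,l)$. In particular, $\|M\|_F\le C$.
\end{lemma}

\begin{lemma}\label{l-halving}
Let Assumption \ref{a-design} hold and fix $j$. For $N\ge m$ and $m$ large, the halving procedure satisfies
\[
\|(I-P)M\|^2\le CL^{-1/4}+R,\qquad\text{where }R\ge0\text{ and }\ \E R\le C\Big(\frac mN+\frac{m^j}{N^2}\Big)^{1/4},
\]
with $C$ independent of $(w,y,l)$ and $L$.
\end{lemma}

\noindent
Hence the leading directions of $M$ can be found once $N$ is large relative to $m+m^{j/2}$, although $M$ has $m^j$ entries. The key lemma is the next one. It says that the search cannot stall, and that the order $2K-1$ needed for the first step suffices for every later step.

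\begin{lemma}\label{l-signal}
Let Assumptions \ref{a-med}--\ref{a-index} hold and fix $\varepsilon\in(0,1/2)$. There is an integer $L_0$ such that the following holds for all large $m$. Let $w=0$, or let $w$ be a unit vector with $\varepsilon\le u'w\le1-\varepsilon$. Let $v$ be the unit vector in the direction of $u-(u'w)w$. Then
\[
|\langle M(w,y,l,j),v^{\otimes j}\rangle|\ge1/L_0
\]
for some $y=\pm1$, $l\le L_0$ and $j\le2K-1$.
\end{lemma}

\begin{theorem}\label{t-upper}
Let Assumptions \ref{a-med}--\ref{a-index} hold. If $n/m^{K-1/2}\to\infty$, then for a new draw of $X$,
\[
\E\big[(\hat\alpha+X'\hat\beta-V)^2\,\big|\,\hat\alpha,\hat\beta\big]\to_p0 .
\]
In particular, $\hat\beta$ is slope consistent. The same conclusion holds for the maximum score estimator, scaled so that its index has unit variance, if $n/m\to\infty$.
\end{theorem}

\section{Slope Inconsistency below the Threshold}

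A lower bound must exclude estimators that guess the slope, so we draw the slope at random. Fix $a>0$, the case $a<0$ being symmetric, and let
\begin{equation}\label{prior}
A'\beta_0=\xi/\sqrt m,\qquad\alpha_0=a-\mu'\beta_0,\qquad\xi\sim N(0,I_m),
\end{equation}
with $\xi$ independent of the covariates. We use the errors \eqref{hetlogit}, with $g$ satisfying
\begin{equation}\label{rank}
\E\,g(a+Z)\He_j(Z)=0\quad\text{for }1\le j<k,\qquad Z\sim N(0,1).
\end{equation}

\begin{lemma}\label{l-link}
\emph{(a)} Let $K$ be given by \eqref{K-normal}. There is a smooth $g$ with $c\min(|v|,1)\le\sgn(v)g(v)\le1/2$ for some $c>0$ that satisfies \eqref{rank} with $k=2K-1$.

\emph{(b)} Fix $g_0\in(0,1)$. For all sufficiently large $a$, there is a $g$ with $g_0\le\sgn(v)g(v)\le(3+g_0)/4$ that satisfies \eqref{rank} with some $k\ge((a-2)^2-1)/2$.
\end{lemma}

\noindent
The polynomial $vq(v)^2$ in \eqref{K} shows that no larger $k$ is possible in (a). With normal covariates, Lemma \ref{l-qmle} shows that the pseudo-true QMLE slope is zero for these links when $V\sim N(a,1)$.

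An estimator has \emph{degree at most $D$} if each of its coordinates is a polynomial of degree at most $D$ in $Y_1,\ldots,Y_n$. The coefficients may depend in any way on $X_1,\ldots,X_n$, on their law, and on $a$ and $g$. Least squares has degree one, and $t$ steps of unnormalized power iteration on a matrix quadratic in the outcomes have degree at most $2t$. See Schramm and Wein (2022) for the use of polylogarithmic degree as a proxy for polynomial time.

\begin{theorem}\label{t-lower}
Let Assumption \ref{a-design} hold, with parameters \eqref{prior} and errors \eqref{hetlogit}. Let $g$ be fixed, with $\sup|g|<1$, and satisfy \eqref{rank} for some $k\ge2$. Suppose that $D\ge1$ and $n(D\log m)^k\le m^{k/2}$. Then, with probability tending to one over $X_1,\ldots,X_n$, every estimator $\tilde\beta$ of degree at most $D$ satisfies
\begin{equation}\label{risk}
\E\big[(\tilde\beta-\beta_0)'\Sigma(\tilde\beta-\beta_0)\,\big|\,X_1,\ldots,X_n\big]\ge1-Cm^{-1/2}.
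\end{equation}
\end{theorem}

\noindent
The estimator $\tilde\beta=0$ has risk one, so \eqref{risk} rules out even partial recovery. The proof starts from the cumulant bound of Schramm and Wein (2022). It conditions on the covariates and uses the normality of the slope, which is why the law of the covariates does not affect the exponent. Together, the two bounds give our main result.

\begin{theorem}\label{t-main}
Let Assumption \ref{a-design} hold, let the parameters be given by \eqref{prior}, and let $z_{K-1}<a\le z_K$ with $K\ge2$. There are sets $\mathcal T_m$ with $\PP\{\xi\in\mathcal T_m\}\to1$ such that the following hold.

\emph{(a)} For every sequence $\xi\in\mathcal T_m$, and all errors satisfying Assumptions \ref{a-med} and \ref{a-margin}, the polynomial-time estimator $\hat\beta$ is slope consistent if $n/m^{K-1/2}\to\infty$.

\emph{(b)} There is a smooth positive function $\sigma$, depending only on $a$, such that the errors $U=\sigma(V)e$ satisfy Assumptions \ref{a-med} and \ref{a-margin} along every such sequence, and the conclusion of Theorem \ref{t-lower} holds whenever $n\le m^{K-1/2}/(D\log m)^{2K-1}$.
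\end{theorem}

\noindent
If $n\le m^{K-1/2-\varepsilon}$ for some $\varepsilon>0$, part (b) allows $D$ to be a positive power of $m$.

The growth of the exponent is not caused by choice probabilities close to $1/2$. Since $z_k=2\sqrt k+O(1)$ (Szeg\H{o}, 1975), we have $K-1/2=a^2/4+O(a)$. By Lemma \ref{l-link}(b), Theorem \ref{t-lower} still gives the exponent $a^2/4-O(a)$ if we require $|h|\ge g_0$, for any fixed $g_0<1$. In terms of $\gamma=\Phi(-a)$, both exponents are $(\frac12+o(1))\log(1/\gamma)$ as $a\to\infty$.

\section{Concluding Remarks}

For the covariate laws considered here, the slope in Manski's model can be recovered in polynomial time without index dependence or linearity in expectation. For a typical slope, the sample size that suffices is governed by the standardized mean of the index. When that mean is nonzero, imposing the two conditions does not lower the low-degree threshold, because the hard instances with normal covariates satisfy both. What makes those instances hard is a choice probability that is not monotone in the index.

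Several limitations remain. The lower bound concerns low-degree estimators, whereas our estimator runs in polynomial time but is not a polynomial in the outcomes. If the limit index is not normal, or has mean zero, we prove only the upper bound. We give no convergence rate, and the search in Stage 2 is designed to establish the threshold rather than for practical use.

\appendix
\section*{Appendix: Mathematical Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We use two standard facts (Ledoux, 2001). The Poincar\'e inequality passes to products of independent vectors with the same constant. It also gives $\PP\{|f(W)-\E f(W)|>x\}\le Ce^{-x/C}$ for $1$-Lipschitz $f$. Under Assumption \ref{a-design}(b), Hoeffding's inequality gives this tail bound for linear $f$. In both cases, therefore, weak convergence of projections of $W$ implies convergence of all their moments.

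\subsection{Proof of Lemma \ref{l-qmle}}

Given $V$, the outcome is independent of $X$. By Jensen's inequality, replacing $\alpha+X'\beta$ by its conditional mean given $V$ does not decrease $Q$. That mean is affine in $V$, so the unique maximizing index is $c_*V+r_*$ for some $(c_*,r_*)$.

Write $\bar Q(c,r)$ for the criterion at $cV+r$, and choose $r_0$ with $F(r_0)=\PP\{Y=1\}$. Concavity and finiteness justify differentiating under the expectation. The gradient of $\bar Q$ at $(0,r_0)$ is $(\Delta,0)$, where
\[
\Delta=F'(r_0)\big(\E(V|Y=1)-\E(V|Y=-1)\big)
\]
is a positive multiple of $\cov(V,Y)$. If $\Delta=0$, then $(0,r_0)$ is the maximizer. Otherwise, concavity gives $0<\bar Q(c_*,r_*)-\bar Q(0,r_0)\le c_*\Delta$. \qed

\subsection{An Auxiliary Lemma}

\begin{lemmaA}
Let Assumptions \ref{a-design} and \ref{a-index} hold, and let $T=t'W$ with $t$ nonrandom and $\|t\|\to1$.

\emph{(i)} $V_\infty$ has a density.

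\emph{(ii)} If $T\to_dT_\infty$ and $\cov(V,T)\to\rho\ne0$, the support of $T_\infty$ is an interval.

\emph{(iii)} If $\PP\{\sgn(c_m+T)\ne\sgn V\}\to0$ for constants $c_m$, then $\E(c_m+T-V)^2\to0$.
\end{lemmaA}

\begin{proof}
Passing to subsequences, we may assume that $(V,T)\to_d(V_\infty,T_\infty)$, with correlation $\rho$.

Under Assumption \ref{a-design}(a), the limit satisfies a Poincar\'e inequality for bounded smooth functions with bounded gradient. Limits of two-dimensional projections have bounded densities. This gives (i), and shows that $(V_\infty,T_\infty)$ has a bounded density if $|\rho|<1$. If the support of $T_\infty$ had a gap, a smooth step inside the gap would have positive variance and zero gradient almost surely. This gives (ii).

Under Assumption \ref{a-design}(b), let $\delta=\max_j|(A'\beta_0)_j|$ and $J=\{j:|t_j|>\sqrt\delta\}$. As $|J|\le\|t\|^2/\delta$, the coordinates in $J$ contribute variance at most $\delta\|t\|^2\to0$ to $V$. By Lindeberg's theorem, the contributions of the other coordinates to $V$ and $T$ are jointly asymptotically normal along a subsequence. They are independent of the coordinates in $J$. Hence $V_\infty$ is normal, and $T_\infty-\rho V_\infty$ is independent of $V_\infty$ with variance $1-\rho^2$. This gives (i) and (ii).

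For (iii), the sequence $c_m$ is bounded because $V_\infty$ takes both signs. Along a subsequence let $c_m\to c$, and put $V^\dagger=c+T_\infty$. Then $V_\infty V^\dagger\ge0$ almost surely, and we must show that $V^\dagger=V_\infty$.

Suppose that $|\rho|<1$. Under (b), $V^\dagger-\rho V_\infty$ is nondegenerate and independent of $V_\infty$. The inequality then fails when $V_\infty$ is small and of the opposite sign. Under (a), use polar coordinates $(r,\vartheta)$ for $(V_\infty,V^\dagger)$, and for small $\eta>0$ put
\[
f_\eta=\Theta(\vartheta)\,\chi(\log r/\log\eta).
\]
Here $\Theta$ is smooth, equal to $1$ on the closed first quadrant and $-1$ on the closed third. The function $\chi$ is smooth, equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. As $\eta\downarrow0$, $\var f_\eta\to\var\sgn V_\infty>0$. The density is bounded and supported on those two quadrants, so
\[
\E\|\nabla f_\eta\|^2\le C\int_{\eta^2}^{\eta}\frac{r\,dr}{r^2\log^2\eta}\to0,
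\]
which contradicts the Poincar\'e inequality.

Thus $V^\dagger=c'\pm V_\infty$ for a constant $c'$. By (ii), applied to $V-\E V$, the support of $V_\infty$ contains a neighborhood of zero. The inequality $v(c'\pm v)\ge0$ on that neighborhood forces $c'=0$ and the plus sign.
\end{proof}

\subsection{Proof of Lemma \ref{l-var}}

Since $\sum_i\omega^i=0$ and $\|B\|$ is bounded, we may take $\tilde X=W$. The scalar weight in \eqref{Xi} is at most one in absolute value, so it suffices to bound $\E|\langle\zeta^{\otimes j},\Gamma\rangle|^2$. We may take $\Gamma$ to be a symmetric tensor.

A cyclic shift of the observations shows that $\omega\zeta$ and $\zeta$ have the same law. Since $\omega^p\ne1$ for $1\le p\le j$,
\begin{equation}\label{zero}
\E\zeta^{\otimes p}=0\qquad\text{for }1\le p\le j .
\end{equation}
Let $\Gamma$ be symmetric of order $p\le j$, with slices $\Gamma_1,\ldots,\Gamma_m$. The derivative of $\langle\zeta^{\otimes p},\Gamma\rangle$ with respect to coordinate $\nu$ of $W_i$ is $p\,\omega^i\langle\zeta^{\otimes(p-1)},\Gamma_\nu\rangle$. Under Assumption \ref{a-design}(a), we apply the Poincar\'e inequality to real and imaginary parts and use \eqref{zero} to obtain
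\[
\E|\langle\zeta^{\otimes p},\Gamma\rangle|^2\le C_0(j+1)p^2\sum_{\nu=1}^m\E|\langle\zeta^{\otimes(p-1)},\Gamma_\nu\rangle|^2 .
\]
By induction, the left side is at most $(C_0(j+1))^p(p!)^2\|\Gamma\|_F^2$.

Under Assumption \ref{a-design}(b), add an independent $N(0,I)$ vector to each $W_i$. The sum of a variable bounded by $C_0$ and an independent standard normal has a Poincar\'e constant depending only on $C_0$ (Bardet, Gozlan, Malrieu, and Zitt, 2018). The bound above therefore applies to $\zeta+\zeta_G$, where $\zeta_G$ is formed from the added vectors. Applying \eqref{zero} to $\zeta_G$ gives $\E[(\zeta+\zeta_G)^{\otimes j}|\zeta]=\zeta^{\otimes j}$, and Jensen's inequality gives the bound for $\zeta$.

Finally, taking $\Gamma=M$ yields $\|M\|_F^4\le C\|M\|_F^2$. \qed

\subsection{Proof of Lemma \ref{l-halving}}

While $d_r>L$ we have $2^r<m$. Hence $d_r\le2^{1-r}m$ and, for large $m$, $N_r\ge2^{-r/4}N/32$. It follows that
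\begin{equation}\label{tau}
\tau_r:=\frac{d_r}{N_r}+\frac{d_rm^{j-1}}{N_r^2}\le C2^{-r/2}\Big(\frac mN+\frac{m^j}{N^2}\Big).
\end{equation}
Condition on $P_r$, and put $E_i=\hat M_i-M$, $S=P_rMM'P_r$ and $\hat S=P_r\hat M_1\hat M_2'P_r$. Then $\|S\|_F\le C$ and
\[
\Delta:=\hat S-S=P_rE_1\hat M_2'P_r+P_rME_2'P_r .
\]
Applying Lemma \ref{l-var} entry by entry gives $\E\|G_1E_iG_2\|_F^2\le C\|G_1\|_F^2\|G_2\|_F^2/N_r$ for nonrandom matrices $G_1,G_2$. We use this for $E_1$ given $\hat M_2$, and then for $E_2$, to get
\[
\E\|\Delta\|_F^2\le\frac{Cd_r}{N_r}\Big(1+\frac{d_rm^{j-1}}{N_r}\Big)\le Cd_r\tau_r,\qquad
\E\|\Delta S\|_F^2\le\frac{Cd_r}{N_r}\Big(1+\frac{m^{j-1}}{N_r}\Big)= C\tau_r .
\]

Let $x$ be a unit vector in the range of $P_r-P_{r+1}$. It is orthogonal to the leading $d_{r+1}\ge d_r/2$ left singular vectors of $\hat S$, so $\|x'\hat S\|\le\|\hat S\|_F/\sqrt{d_{r+1}}$. Therefore
\[
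\|x'M\|^4=(x'Sx)^2\le x'S^2x=x'\hat SSx-x'\Delta Sx\le Cd_r^{-1/2}+R_r,
\]
where $R_r=C\|\Delta\|_F/\sqrt{d_r}+\|\Delta S\|_F$ does not depend on $x$ and satisfies $\E R_r\le C\tau_r^{1/2}$.

The projections $P_r-P_{r+1}$ are mutually orthogonal and sum to $I-P$. Thus
\[
\|(I-P)M\|^2\le\sum_r\|(P_r-P_{r+1})M\|^2\le C\sum_{r:\,d_r>L}d_r^{-1/4}+\sum_rR_r^{1/2}.
\]
The first term is at most $CL^{-1/4}$. Take $R$ to be the second, and use \eqref{tau}. \qed

\subsection{Proof of Lemma \ref{l-signal}}

Put $\rho=u'w$, $s=\sqrt{1-\rho^2}\ge\sqrt\varepsilon$, $T=w'\tilde X$ and $Z=v'\tilde X$, so that
\[
V=\alpha+\rho T+sZ .
\]
If the lemma fails, there are a subsequence of $m$ and admissible vectors $w$ along which $\langle M(w,y,l,j),v^{\otimes j}\rangle\to0$ for all $y$, all $l$ and all $j\le2K-1$. Along a further subsequence, $(\alpha,\rho,s)$ converges and $(Y,V,T,Z)$ converges in distribution. We denote the limits by the same letters. Then $V$ has the law of $V_\infty$, $\E Z=0$ and $\E Z^2=1$. By Lemma A(ii), either $T=0$, or $\rho>0$ and the support of $T$ is an interval. We derive a contradiction in three steps.

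\paragraph{Step 1:} We show that, in the limit,
\begin{equation}\label{const}
\E[p(Z)|T,Y]=\E p(Z)\quad\text{for all polynomials $p$ of degree at most }2K-1 .
\end{equation}
Before passing to the limit, the conditional mean of $\mathrm{Re}\,(v'\zeta)^j$ given observation $0$ is $p_j(v'\tilde X_0)$, where
\[
p_j(z)=\mathrm{Re}\,\E\Big(z+\sum_{i=1}^j\omega^iv'\tilde X_i\Big)^j .
\]
This polynomial is monic of degree $j$, and $\E p_j(v'\tilde X)=0$ by \eqref{zero}. Its coefficients converge, and both properties pass to the limit. There we have $\E[1\{Y=y\}\psi_l(T)p_j(Z)]=0$ for all $y$ and $l$. Uniqueness of Fourier transforms gives $\E[p_j(Z)|T,Y]=0$. Since $1,p_1,\ldots,p_{2K-1}$ form a basis, \eqref{const} follows.

\paragraph{Step 2:} Let $H=\E(Y|T,Z)$ in the limit. We show that $VH>0$ almost surely. For continuous $f$ with values in $[0,1]$, before passing to the limit,
\[
\E[Y\sgn(V)f(T,Z)]=\E[|h(X)|f(T,Z)]\ge\eta\big(\E f(T,Z)-\PP\{|h(X)|\le\eta\}\big).
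\]
As $V_\infty$ has no atom at zero, the limit satisfies $\E[H\sgn(V)f]\ge\eta(\E f-\pi(\eta))$. By approximation in $L^1$, this extends to $f=1\{H\sgn(V)\le0\}$, for which the left side is nonpositive. Hence $\PP\{H\sgn(V)\le0\}\le\pi(\eta)$ for every $\eta>0$, and Assumption \ref{a-margin} makes this probability zero.

\paragraph{Step 3:} Consider the values of $\E Zq(Z)^2$ over polynomials $q$ of degree less than $K$ with $\E q(Z)^2=1$. They form a compact interval $[\lambda_-,\lambda_+]$. The choices $q(z)=(1\pm z)/\sqrt2$, available since $K\ge2$, show that $\lambda_+-\lambda_-\ge2$.

Suppose that $-(\alpha+\rho t)/s\in[\lambda_-,\lambda_+]$. Then some such $q$ satisfies $\E(\alpha+\rho t+sZ)q(Z)^2=0$. Outside a null set of $t$ that does not depend on $q$, \eqref{const} gives
\[
\E[HVq(Z)^2|T=t]=\E[YVq(Z)^2|T=t]=0,\qquad\E[q(Z)^2|T=t]=1 .
\]
By Step 2, this is possible only on a null set of $t$. Hence $\alpha+\rho T$ almost surely avoids the interval $[-s\lambda_+,-s\lambda_-]$, which has positive length.

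Since the support of $\alpha+\rho T$ is connected, it lies on one side of this interval. Say $\alpha+\rho T+s\lambda_->0$ almost surely, the other case being symmetric. Let $q\ne0$ be any polynomial of degree less than $K$. Given $T$, $q(V)$ is a polynomial in $Z$ of the same degree, so \eqref{const} yields
\[
\E[Vq(V)^2|T]\ge(\alpha+\rho T+s\lambda_-)\,\E[q(V)^2|T].
\]
As $V$ has a density, it follows that $\E Vq(V)^2>0$ for every such $q$. This contradicts \eqref{K}. \qed

\subsection{Proof of Theorem \ref{t-upper}}

\paragraph{Step 1:} We verify \eqref{white} in probability. For $N$ independent isotropic vectors, Rudelson (1999) shows that
\[
\E\Big\|\frac1N\sum_iW_iW_i'-I\Big\|\le C\sqrt{\frac{\log N}{N}}\,\big(\E\|W\|^{\log N}\big)^{1/\log N}
\]
whenever the right side is less than one. Exponential tails give $(\E\|W\|^p)^{1/p}\le Cp\sqrt m$ for $p\geq2$. With $N=\lfloor n/3\rfloor$ the bound tends to zero, since eventually $m\le n^{2/3}$. The sample mean $\bar W$ satisfies $\E\|\bar W\|^2=m/N\to0$.

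Now $B=\hat\Sigma^{-1/2}A$, so $B'B$ is the inverse sample variance of $W$, and $b=-B\bar W$. Thus \eqref{white} holds in probability. By conditioning on Stage 1, it suffices to treat nonrandom sequences satisfying \eqref{white}.

\paragraph{Step 2:} We show that $\max_{w\in\mathcal W}u'w\to_p1$. Fix $\varepsilon$, let $w$ be as in Lemma \ref{l-signal}, and take the $(y,l,j)$ it provides. Fix a large $L$. These values of $l$ and $j$ are then eventually used by the search, and the number of groups $N$ is of order $n$. Hence $m/N+m^j/N^2\to0$.

By Lemma \ref{l-halving}, $\|(I-P)M\|\le1/(2L_0)$ with probability tending to one, uniformly in $w$. On this event,
\[
1/L_0\le\|v'M\|\le C\|Pv\|+1/(2L_0),
\]
so $\|Pv\|\ge c_\varepsilon$ for a constant $c_\varepsilon>0$ that does not depend on $L$. Let $\Pi$ project on the span of $w$ and the range of $P$. With $\rho=u'w$, and since $\Pi v$ is orthogonal to $w$,
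\[
\|\Pi u\|^2=\rho^2+(1-\rho^2)\|\Pi v\|^2\ge\rho^2+\varepsilon c_\varepsilon^2 .
\]
Thus $\|\Pi u\|\ge\rho+\varepsilon c_\varepsilon^2/2$. By rounding coordinates, the next list contains a vector within $\sqrt{L+1}/L$ of $\Pi u/\|\Pi u\|$. For $L$ large, this vector $w^+$ satisfies
\begin{equation}\label{gain}
u'w^+\ge u'w+\varepsilon c_\varepsilon^2/4 .
\end{equation}

Apply \eqref{gain} first with $w=0$ and $\varepsilon=1/4$. The first round then produces a vector with $u'w\ge\varepsilon_0$, for a fixed $\varepsilon_0>0$. Next fix any $\varepsilon<\varepsilon_0$, take $L\ge2+4/(\varepsilon c_\varepsilon^2)$ large, and apply \eqref{gain} in each round to the best vector in the current list. That vector is independent of the block used in the round. Since $L$ is fixed, with probability tending to one some list contains a vector with $u'w>1-\varepsilon$.

\paragraph{Step 3:} Condition on the first two parts of the sample. The Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over the $n^{o(1)}$ elements of $\mathcal W$ show that the average score in Stage 3 is uniformly within $o_p(1)$ of $\E Y\sgn(c+w'\tilde X)$. For any affine index $V^\dagger$,
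\begin{equation}\label{score}
\E Y\sgn V-\E Y\sgn V^\dagger=2\,\E\big[|h(X)|1\{\sgn V^\dagger\ne\sgn V\}\big].
\end{equation}
By Step 2 and Lemma A(i), the right side is $o_p(1)$ for some candidate $\alpha+w'\tilde X$. It is therefore $o_p(1)$ for the selected index. By Assumption \ref{a-margin}, the probability that the selected index and $V$ differ in sign is $o_p(1)$. Lemma A(iii), which holds along every nonrandom sequence, gives the conclusion.

Halfspaces in $\R^m$ have Vapnik--Chervonenkis dimension $m+1$. If $n/m\to\infty$, the score therefore converges uniformly over all affine indices, and the argument from \eqref{score} applies to the maximum score estimator. \qed

\subsection{Proof of Lemma \ref{l-link}}

\paragraph{Part (a):} Let $V\sim N(a,1)$, and note that $a>z_{K-1}$. Let $\mathcal G$ be the convex cone of bounded smooth $g$ such that $\sgn(v)g(v)\ge c\min(|v|,1)$ for some $c>0$. We claim that some $g\in\mathcal G$ satisfies $\E g(V)V^j=\E V^j$ for $0\le j\le2K-2$. A small positive multiple of it then has the required properties.

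If the claim fails, separation in $\R^{2K-1}$ gives a polynomial $p\ne0$ of degree at most $2K-2$ with $\E g(V)p(V)\ge\E p(V)$ for all $g\in\mathcal G$. Scaling $g$ down gives $\E p(V)\le0$. Adding large smooth bumps to $g$ gives $vp(v)\ge0$ for all $v$. Hence $p(v)/v$ is a nonnegative polynomial of degree at most $2K-4$, and it equals $q_1^2+q_2^2$ with $q_1,q_2$ of degree at most $K-2$. Gauss quadrature with $K-1$ nodes gives
\[
\E p(V)\ge(a-z_{K-1})\,\E\big[q_1(V)^2+q_2(V)^2\big]>0,
\]
a contradiction.

\paragraph{Part (b):} Let $d=\lfloor((a-2)^2-1)/2\rfloor$ and $\nu=\sqrt{2a-3}$. Let $\chi_j$ be the orthonormal Hermite functions in $L^2(\R)$. Each is a polynomial of degree $j$ times $e^{-z^2/2}$, with $|\chi_j|\le1$ and $\chi_j''=(z^2-2j-1)\chi_j$. For $j\le d$ and $|z|\ge a-1$ we have $z^2-2j-1\ge\nu^2$. The maximum principle then gives $|\chi_j(z)|\le e^{-\nu(|z|-a+1)}$ on that set.

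If $p$ has degree at most $d$, then $p\varphi=\sum_{j\le d}c_j\chi_j$ with $|c_j|\le\E|p(Z)|$. Therefore
\[
\E|p(Z)|1\{Z<-a\}\le(d+1)\nu^{-1}e^{-\nu}\,\E|p(Z)|,
\]
and the factor on the right tends to zero as $a\to\infty$.

Put $g_1=(1+g_0)/2$. For large $a$, the functional $p\mapsto(g_0+g_1)\E p(Z)1\{Z<-a\}$ is thus bounded by $\frac14(1-g_0)\E|p(Z)|1\{Z\ge-a\}$. By the Hahn--Banach theorem, it equals $\E f(Z)p(Z)1\{Z\ge-a\}$ for some $f$ with $|f|\le(1-g_0)/4$. Set $g(v)=g_1+f(v-a)$ for $v\ge0$ and $g(v)=-g_0$ for $v<0$. Then $\E g(a+Z)p(Z)=g_1\E p(Z)$ for all $p$ of degree at most $d$, which gives \eqref{rank} with $k=d+1$. \qed

\subsection{Proof of Theorem \ref{t-lower}}

Let $r_i=\|W_i\|/\sqrt m$, $\theta_i=W_i/\|W_i\|$ and $\delta=C_1\log m/\sqrt m$. Since $n\le m^{k/2}$, for $C_1$ large we have, with probability tending to one,
\begin{equation}\label{event}
|r_i^2-1|\le\delta\quad\text{and}\quad|\theta_i'\theta_l|\le\delta\qquad\text{for all }i\ne l .
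\end{equation}
This follows from a union bound and the tail bounds for $\|W_i\|$ and for $\theta_l'W_i$ given $W_l$. Under Assumption \ref{a-design}(b), use Hoeffding's inequality for $\|W_i\|^2$.

We condition throughout on covariates satisfying \eqref{event}. Put $\epsilon=D\delta$. By hypothesis $n\epsilon^k\le C_1^k$, so eventually $\epsilon\le1/4$. Given $\xi$, the outcomes are independent with means $h_i=g(a+r_iG_i)$, where $G_i=\theta_i'\xi$ is standard normal. For $S\subset\{1,\ldots,n\}$, let $\kappa_S\in\R^m$ be the joint cumulant of $\xi$ and $(h_i)_{i\in S}$, taken coordinatewise in $\xi$. Note that $\kappa_\emptyset=0$.

\paragraph{Step 1:} We derive the cumulant bound. The vector $p(Y)=A'\tilde\beta$ may be taken multilinear in the outcomes. Write $\partial_S$ for the derivative in the variables indexed by $S$, and let $\mathbf h=(h_1,\ldots,h_n)$. Then
\[
p(Y)=\sum_{|S|\le D}\partial_Sp(\mathbf h)\prod_{i\in S}(Y_i-h_i),
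\]
and the terms are orthogonal given $\xi$. With $\lambda=1-\sup g^2>0$, Jensen's inequality gives
\[
\E\|p(Y)\|^2\ge\sum_S\lambda^{|S|}\|\E\partial_Sp(\mathbf h)\|^2 .
\]
The moment--cumulant formula, applied to each monomial, gives
\[
\E\xi'p(Y)=\E\xi'p(\mathbf h)=\sum_S\kappa_S'\E\partial_Sp(\mathbf h).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\big(\E\xi'p(Y)\big)^2\le\E\|p(Y)\|^2\sum_{1\le|S|\le D}\lambda^{-|S|}\|\kappa_S\|^2 .
\end{equation}

\paragraph{Step 2:} Expand $h_i=\sum_{j\geq0}c_{ij}\He_j(G_i)/\sqrt{j!}$, where $|c_{ij}|\le1$. We show that
\begin{equation}\label{coef}
\sum_{j\ge1}\sqrt j\,|c_{ij}|\,\epsilon^{j/2}\le C\epsilon^{k/2}.
\end{equation}
The function $\bar g(x,t)=\E g(x+\sqrt tZ)$ is smooth for $t>0$ and solves $\partial_t\bar g=\frac12\partial_x^2\bar g$. Differentiating the normal density gives $c_{ij}=r_i^j\,\partial_x^j\bar g(a,r_i^2)/\sqrt{j!}$. By \eqref{rank}, whenever $j\ge1$ and $j+2l<k$,
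\[
\partial_t^l\partial_x^j\bar g(a,1)=2^{-l}\partial_x^{j+2l}\bar g(a,1)=0 .
\]
Taylor's theorem in $t$ and \eqref{event} therefore give $|c_{ij}|\le C\epsilon^{(k-j)/2}$ for $1\le j<k$. The terms with $j\ge k$ sum to at most $C\epsilon^{k/2}$, and \eqref{coef} follows.

\paragraph{Step 3:} We bound $\kappa_S$ for $1\le|S|=d\le D$. The correlation matrix of $(G_i)_{i\in S}$ has eigenvalues in $[3/4,5/4]$. Its normal density relative to $N(0,I_d)$, multiplied by any linear function, is therefore square integrable. Also, the conditional mean of $\xi$ given $(G_i)_{i\in S}$ is linear. Hence the Hermite expansions may be inserted term by term in all the moments defining $\kappa_S$. Constant terms do not contribute to the cumulant.

Fix degrees $j_i\ge1$ with sum $J$. By the diagram formula (Peccati and Taqqu, 2011), the cumulant of $\xi$ and $(\He_{j_i}(G_i))_{i\in S}$ is a sum over connected diagrams. Vertex $i$ has $j_i$ legs, $\xi$ has one leg, and legs are paired across distinct vertices. Each pair contributes the corresponding covariance.

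The leg of $\xi$ joins one of the $j_i$ legs of some vertex $i$, and contributes the unit vector $\theta_i$. Each of the other $(J-1)/2$ pairs contributes at most $\delta$ in absolute value. Let $j_l^-$ be the remaining degrees. As in Taqqu (1977), the number of pairings of the remaining legs, connected or not, is
\[
\E\prod_{l\in S}\He_{j_l^-}(Z)\le\prod_{l\in S}\big(\E|\He_{j_l^-}(Z)|^d\big)^{1/d}\le d^{(J-1)/2}\prod_{l\in S}\sqrt{j_l^-!},
\]
by H\"older's inequality and Gaussian hypercontractivity. The norm of this cumulant is thus at most
\[
\epsilon^{(J-1)/2}\sum_{i\in S}\sqrt{j_i}\prod_{l\in S}\sqrt{j_l!}\ \le\ d\,\epsilon^{-1/2}\prod_{l\in S}\sqrt{j_l}\,\epsilon^{j_l/2}\sqrt{j_l!}.
\]
Summing over the degrees and using \eqref{coef} gives $\|\kappa_S\|\le d\,\epsilon^{-1/2}(C\epsilon^{k/2})^d$. Consequently,
\[
\sum_{1\le|S|\le D}\lambda^{-|S|}\|\kappa_S\|^2\le\frac1\epsilon\sum_{d\ge1}\frac{(Cn\epsilon^k)^d}{d!}\le\frac C\epsilon\le C\sqrt m .
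\]
With $x^2=\E\|p(Y)\|^2$, inequality \eqref{cs} shows that the risk in \eqref{risk} is
\[
\E\|p(Y)-\xi/\sqrt m\|^2\ge x^2-2x\,(Cm^{-1/2})^{1/2}+1\ge1-Cm^{-1/2}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{t-main}}

Let $W_1,W_2$ be independent copies of $W$. As in \eqref{event}, $\|W_1\|^2/m\to_p1$ and $W_1'W_2/m\to_p0$. Following Diaconis and Freedman (1984), for each real $t$ we obtain
\[
\E\Big|\E\big(e^{\mathrm it(V-a)}\big|\xi\big)-e^{-t^2/2}\Big|^2
=\E e^{-t^2\|W_1-W_2\|^2/(2m)}-2e^{-t^2/2}\,\E e^{-t^2\|W_1\|^2/(2m)}+e^{-t^2}\to0 .
\]
Thus the law of $V$ given $\xi$ converges weakly to $N(a,1)$ in probability. Also, $\|\xi\|^2/m\to_p1$ and $\max_j|\xi_j|/\sqrt m\to_p0$. Hence there are sets $\mathcal T_m$, with probability tending to one, along which Assumption \ref{a-index} holds with $V_\infty\sim N(a,1)$. Part (a) now follows from Theorem \ref{t-upper} and \eqref{K-normal}.

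For part (b), take $g$ from Lemma \ref{l-link}(a). Since $g(0)=0$ and $g'(0)>0$, the function $\sigma$ in \eqref{hetlogit} extends to a smooth positive function on $\R$. Assumption \ref{a-margin} holds along $\mathcal T_m$ because $|h(X)|\ge c\min(|V|,1)$. Theorem \ref{t-lower} with $k=2K-1$ completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bardet, J.-B., N. Gozlan, F. Malrieu, and P.-A. Zitt (2018): ``Functional Inequalities for Gaussian Convolutions of Compactly Supported Measures: Explicit Bounds and Dimension Dependence,'' \emph{Bernoulli}, 24, 333--353.
\item Chang, Y., J. Y. Park, and G. Yan (2025): ``Slope Consistency of Quasi-Maximum Likelihood Estimator for Binary Choice Models,'' arXiv:2505.02327, version of March 2026.
\item Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024): ``Computational-Statistical Gaps in Gaussian Single-Index Models,'' arXiv:2403.05529.
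\item Diaconis, P., and D. Freedman (1984): ``Asymptotics of Graphical Projection Pursuit,'' \emph{Annals of Statistics}, 12, 793--815.
\item Diakonikolas, I., G. Iakovidis, D. M. Kane, and N. Zarifis (2025): ``Robust Learning of Multi-index Models via Iterative Subspace Approximation,'' arXiv:2502.09525.
\item Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2021): ``Efficiently Learning Halfspaces with Tsybakov Noise,'' \emph{Proceedings of STOC}.
\item Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2022): ``Learning General Halfspaces with General Massart Noise under the Gaussian Distribution,'' \emph{Proceedings of STOC}; arXiv:2108.08767.
\item Good, I. J. (1975): ``A New Formula for Cumulants,'' \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 78, 333--337.
\item Ledoux, M. (2001): \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.
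\item Li, K.-C., and N. Duan (1989): ``Regression Analysis under Link Violation,'' \emph{Annals of Statistics}, 17, 1009--1052.
\item Liu, A., and J. Li (2022): ``Clustering Mixtures with Almost Optimal Separation in Polynomial Time,'' \emph{Proceedings of STOC}.
\item Liu, N., Y. Liu, Y. Sasaki, and Y. Wan (2026): ``Root-$n$ Asymptotically Normal Maximum Score Estimation,'' arXiv:2604.13399.
\item Manski, C. F. (1975): ``Maximum Score Estimation of the Stochastic Utility Model of Choice,'' \emph{Journal of Econometrics}, 3, 205--228.
\item Manski, C. F. (1985): ``Semiparametric Analysis of Discrete Response: Asymptotic Properties of the Maximum Score Estimator,'' \emph{Journal of Econometrics}, 27, 313--333.
\item Owen, A. B., and P. A. Roediger (2014): ``The Sign of the Logistic Regression Coefficient,'' arXiv:1402.0845.
\item Peccati, G., and M. S. Taqqu (2011): \emph{Wiener Chaos: Moments, Cumulants and Diagrams}. Springer.
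\item Rudelson, M. (1999): ``Random Vectors in the Isotropic Position,'' \emph{Journal of Functional Analysis}, 164, 60--72.
\item Ruud, P. A. (1983): ``Sufficient Conditions for the Consistency of Maximum Likelihood Estimation Despite Misspecification of Distribution in Multinomial Discrete Choice Models,'' \emph{Econometrica}, 51, 225--228.
\item Schramm, T., and A. S. Wein (2022): ``Computational Barriers to Estimation from Low-Degree Polynomials,'' \emph{Annals of Statistics}, 50, 1833--1858.
\item Szeg\H{o}, G. (1975): \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Taqqu, M. S. (1977): ``Law of the Iterated Logarithm for Sums of Non-linear Functions of Gaussian Variables That Exhibit a Long Range Dependence,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 40, 203--238.
\end{list}

\end{document}
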